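# Price of Anarchy for All-Pay Auctions with Similarly Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the single-item all-pay auction allocates the item when agents are risk averse. Kesselheim and Kodric showed that its price of anarchy is unbounded, and gave an upper bound that grows with the weight agents put on losses. We show that this weight can be arbitrarily large as long as it is similar across agents. Suppose that, after rescaling, all agents evaluate losses by the same convex function and their marginal utilities for gains lie in $[1/\kappa,1]$. This holds, for example, for piecewise linear utilities with loss-aversion coefficients in $[c,\kappa c]$. Then the worst-case price of anarchy for the sum of values is exactly $\kappa^{3/2}+\kappa$ for correlated equilibria under complete information. It lies between $\kappa$ and $6\kappa+2$ for Bayes-Nash equilibria with independent types. The restriction on gains cannot be dropped: two agents who both have utility $1-e^{-x}$ can have arbitrarily inefficient Bayes-Nash equilibria.

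## 1 Introduction

In an all-pay auction, the highest bidder receives the item and everybody pays her bid. It is the standard model of contests in which effort is spent before the winner is known. If agents are risk neutral, its equilibria achieve at least half of the optimal welfare [14]. The proof lets an agent of high value deviate to a bid that may well lose. For example, with a value of $1$, a bid of $0.1$ that wins half of the time is attractive. An agent who weighs losses ten times as much as gains, however, prefers to stay out.

Kesselheim and Kodric [9] showed that this effect can destroy all guarantees. In their example, two mildly risk-averse agents occasionally bid high, which keeps a third, extremely risk-averse agent of much higher value out of the auction. They also bound the price of anarchy by $4(C+1)$ if the utility functions have slope $C$ on losses. On the other hand, they point out that the symmetric equilibria of identical risk-averse agents studied in [7] are fully efficient.

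Their example thus has two ingredients: one agent fears losses a lot, and her competitors fear them much less. It is not clear which of the two matters. This leads to our question: *Does the all-pay auction remain approximately efficient if agents have arbitrary values and are strongly averse to losses, but all to a similar degree?*

As in [9], an agent applies a concave function $h$ to her value minus her payment. We say that a population has *spread* at most $\kappa$ if the functions can be rescaled so that they agree on losses and have slopes in $[1/\kappa,1]$ on gains. The common part on losses may be arbitrarily steep. We measure efficiency by the sum of values, that is, by the expected value of the winner.

### 1.1 Our Contribution

We answer the question affirmatively and determine how the price of anarchy depends on the spread. For correlated equilibria we obtain the exact value.

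**Main Result 1.** *Under complete information, the worst-case price of anarchy for correlated equilibria, over all populations of spread at most $\kappa$, is exactly $\kappa^{3/2}+\kappa$.*

In particular, if all agents are linear on gains and share any loss function, the factor of $2$ known from the risk-neutral case continues to hold. Over all loss functions it is tight.

The usual deviation has a cost that grows with the loss function. We therefore combine it with a second one, in which every agent caps her bid. This shows that high winning bids can only be sustained if losers also suffer large losses. These losses are paid for out of the equilibrium welfare, and the loss function cancels.

With private types, rare agents of very high value break this argument. A different one exploits independence and gives a smaller exponent.

**Main Result 2.** *With independent types, the worst-case price of anarchy for Bayes-Nash equilibria, over all populations of spread at most $\kappa$, is between $\kappa$ and $6\kappa+2$. The upper bound allows private risk attitudes. The lower bound holds already for mixed Nash equilibria.*

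So, for large spread, correlating the bids makes the worst case worse by a factor of $\Theta(\sqrt\kappa)$.

Finally, one might hope that it is enough for all agents to have the same utility function. Whether this is true is decided by the gains.

**Main Result 3.** *Fix a concave utility function on gains with finite slope at $0$, and let all agents share one concave extension of it to losses. The price of anarchy for Bayes-Nash equilibria with independent values is bounded over all such extensions if and only if the marginal utility for gains is bounded away from $0$. For the single function $1-e^{-x}$, it is unbounded even with two agents.*

The function $1-e^{-x}$ is the one used for the two mild agents in [9]. Hence an unbounded price of anarchy needs neither a third agent nor a second utility function.

Our upper bounds hold uniformly over loss functions, and our lower bounds use steep ones. For moderate slopes the bound of [9] can be better. We do not treat coarse correlated equilibria or correlated types, and the constant in Main Result 2 remains open.

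### 1.2 Related Work

The closest work is [9], whose model we use. To our knowledge, its bound, which is linear in the slope on losses, is the only earlier guarantee for asymmetric all-pay auctions with concave utilities. For risk-neutral agents, the factor $2$ is due to Syrgkanis and Tardos [14], who build on the smoothness framework of [12]. See [8] for a related approach. Christodoulou, Sgouritsa and Tang [4] show that the risk-neutral price of anarchy for mixed Nash equilibria is about $1.185$.

Another line of work describes the equilibria themselves. Baye, Kovenock and de Vries [1] characterize them for risk-neutral agents under complete information. Chen, Ong and Segev [3] extend this analysis to heterogeneous risk and loss aversion. Our mixed Nash example uses the indifference conditions familiar from these papers. Symmetric private values are studied in [7], and prize design for identical loss-averse agents in [13].

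Correlated equilibria of certain mechanisms are shown to be unique in [5]. For risk-neutral all-pay auctions without a reserve, Pavlov [11] shows that correlation does not change payoffs with two bidders but can do so with three or more.

Correlated equilibria of first-price auctions are analyzed in [6] and [2]. Our capping deviation is a downward counterpart of the uniform upward deviation of Bergemann, Brooks and Morris [2]. The proof of Main Result 2 applies the envelope argument of Myerson [10] to auxiliary quasilinear agents.

## 2 Preliminaries

### 2.1 Setting

One item is sold to $n\ge2$ agents. The type of agent $i$ consists of a value $v_i\ge0$ and a concave, strictly increasing function $h_i\colon\mathbb R\to\mathbb R$ with $h_i(0)=0$. Each agent submits a bid $b_i\ge0$. The item goes to a highest bidder, with ties broken by an arbitrary rule. The utility of agent $i$ is $h_i(v_i-b_i)$ if she wins and $h_i(-b_i)$ otherwise.

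We write $b_{(1)}\ge b_{(2)}$ for the two highest bids and $v_{\rm win}$ for the value of the winner. Bidding *just above* $t$ means bidding $t+\xi$ and letting $\xi\downarrow0$. By continuity, this yields at least $h_i(v_i-t)$ if no other bid exceeds $t$, and at least $h_i(-t)$ in any case.

### 2.2 Solution Concepts

Under complete information, types are fixed. A *correlated equilibrium* is a distribution over bid profiles such that no agent gains by replacing her bid with a measurable function of it. A *mixed Nash equilibrium* is the special case of independent bids.

Under incomplete information, types are drawn independently from known distributions. In a *Bayes-Nash equilibrium*, each agent chooses a possibly random bid depending on her type, and this bid is almost surely a best response.

In all cases, bidding $0$ guarantees non-negative utility. So equilibrium utilities are non-negative, and almost surely $b_i\le v_i$. We set
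$$W=\mathbb E[v_{\rm win}],\qquad \mathrm{OPT}=\mathbb E[\max_i v_i].$$
The *price of anarchy* of a class of instances is the supremum of $\mathrm{OPT}/W$ over its instances and their equilibria.

## 3 Modeling Similar Risk Attitudes

Multiplying $h_i$ by a positive constant, as the normalization in [9] does, changes neither the equilibria nor $W$.

**Definition 1.** A population has *spread at most* $\kappa\ge1$ if the utility function of each type can be multiplied by a positive constant so that the following hold.

1. There is one function $L$ with $h(-x)=-L(x)$ for all types and all $x\ge0$.
2. For all types and all $0\le x\le y$, we have $(y-x)/\kappa\le h(y)-h(x)\le y-x$.

In our upper bounds we assume that this scaling has been applied. The function $L$ is continuous and increasing, and concavity of $h$ gives $L(x)\ge x/\kappa$.

There are two main examples. First, an agent has *coefficient* $\Lambda\ge1$ if $h(x)=x$ on gains and $h(x)=\Lambda x$ on losses. Coefficients in $[c,\kappa c]$ give spread at most $\kappa$, as one sees by multiplying $h$ by $c/\Lambda$. If such an agent has value $v$, bids $b\le v$ and loses with probability $r$, her utility is $v$ minus the *cost*
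$$b+r\,\big(v+(\Lambda-1)b\big).\tag{1}$$
Second, if all agents have the same function $h$, the spread is at most $h'(0^+)/h'(\infty)$.

Besides the sum of values, [9] considers the sum of utilities and payments. For that benchmark, similarity does not help. Two agents of value $1$ and coefficient $\Lambda$ are in equilibrium if each bids above $b$ with probability $(1-b)/(1+(\Lambda-1)b)$. The allocation is efficient, but utilities are $0$ and payments vanish as $\Lambda\to\infty$.

## 4 Exact Price of Anarchy for Correlated Equilibria (Main Result 1)

### 4.1 Upper Bound

**Theorem 2.** *If the spread is at most $\kappa$, every correlated equilibrium satisfies $\mathrm{OPT}\le(\kappa^{3/2}+\kappa)\,W$.*

Let $V=\max_i v_i>0$ and $z=\max_i h_i(v_i)$. Note that $V\le\kappa z$. The key step is the following lemma, which bounds the winning bid in terms of the loss of the runner-up.

**Lemma 3.** *In every correlated equilibrium,*
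$$\mathbb E\Big[\int_0^{b_{(1)}}L(t)\,dt\Big]\le\kappa z\,\mathbb E[L(b_{(2)})].$$

*Proof.* Fix $t\ge0$. For each agent, consider the deviation that replaces every bid larger than $t$ by a bid just above $t$. We add up the gains from these $n$ unilateral deviations for a fixed bid profile.

If $b_{(1)}\le t$, nothing changes. If $b_{(2)}\le t<b_{(1)}$, only the winner changes her bid. She still wins and gains at least $(b_{(1)}-t)/\kappa$.

Now let $b_{(2)}>t$. The winner's utility was at most $z-b_{(1)}/\kappa$ and becomes at least $-L(t)$. So she gains at least $(b_{(1)}-t)/\kappa-z-L(t)$. The runner-up gains at least $L(b_{(2)})-L(t)$, and all other gains are non-negative.

The expected total gain is at most $0$. Therefore,
$$\tfrac1\kappa\,\mathbb E[(b_{(1)}-t)^+]+\mathbb E[(L(b_{(2)})-L(t))^+]\le(z+L(t))\Pr[b_{(2)}>t].$$
We integrate with respect to $dL(t)$. All bids are bounded, so Fubini's theorem and integration by parts give
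$$\tfrac1\kappa\,\mathbb E\Big[\int_0^{b_{(1)}}L(t)\,dt\Big]+\tfrac12\mathbb E[L(b_{(2)})^2]\le z\,\mathbb E[L(b_{(2)})]+\tfrac12\mathbb E[L(b_{(2)})^2].$$
The quadratic terms cancel. ∎

*Proof of Theorem 2.* Let $U$ be the sum of the expected equilibrium utilities. The winner's utility is at most $v_{\rm win}-b_{(1)}$, the runner-up's is $-L(b_{(2)})$, and all others are non-positive. Hence
$$U+\mathbb E[b_{(1)}]+\mathbb E[L(b_{(2)})]\le W.\tag{2}$$

Let $r(t)=\Pr[b_{(1)}>t]$. By always bidding just above $t\le v_i$, agent $i$ obtains at least $h_i(v_i-t)-r(t)(z+L(t))$. This is at most her equilibrium utility, and thus at most $U$. We apply this to an agent attaining $z$ and to an agent attaining $V$. For all $t\in[0,V]$, we get
$$U+r(t)(z+L(t))\ge\max\{z-t,\ (V-t)/\kappa\}.$$

We integrate over $[0,V]$, using the first term of the maximum up to $t^*=V/(\sqrt\kappa+1)$ and the second term afterwards. As $V-t^*=\sqrt\kappa\,t^*$,
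$$VU+z\,\mathbb E[b_{(1)}]+\mathbb E\Big[\int_0^{b_{(1)}}L(t)\,dt\Big]\ge zt^*-\frac{(t^*)^2}2+\frac{(V-t^*)^2}{2\kappa}=zt^*.$$
By $V\le\kappa z$, Lemma 3 and (2), the left-hand side is at most $\kappa zW$. So $W\ge t^*/\kappa=V/(\kappa^{3/2}+\kappa)$. ∎

### 4.2 Lower Bound

**Theorem 4.** *For every $\kappa\ge1$, there are correlated equilibria of agents with coefficients in $\{c,\kappa c\}$, for suitable $c$, whose ratio $\mathrm{OPT}/W$ is arbitrarily close to $\kappa^{3/2}+\kappa$.*

The idea is to make the winning bid high just often enough to deter everybody who is told to stay out. Low and moderate winning bids come from agents of negligible value. The rare high ones come from agents of the highest value, who care least about money relative to losses. These agents would lower their bids if they faced no competition. So we let agents of intermediate value bid below them. Essentially all of the welfare comes from these intermediate agents.

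*Proof.* Let $z=1/\sqrt\kappa$ and $\tau=1/(\sqrt\kappa+1)$. Fix $0<\eta\le\min\{z,1/20\}$, then a sufficiently small $s\in(0,\eta/4)$, and then a sufficiently large $c$. Terms $o(1)$ refer to $c\to\infty$. Let $N\ge8$ satisfy $(1-2/N)(1+\eta/2)\ge1$. There are $N$ agents in each of three classes.

| class | value | coefficient |
|---|---|---|
| weak | $\eta$ | $c$ |
| medium | $z$ | $c$ |
| strong | $1$ | $\kappa c$ |

Write $D=c-1$ and $D'=\kappa c-1$. A mediator runs one of two schemes, each of which involves at most two agents. They are drawn uniformly without replacement from the required classes. Everybody else is told to bid $0$.

**Scheme I** involves two weak agents. Let $B=\eta/2$, $a=32/c$, and
$$g(b)=\frac{\eta+DB}{(\eta+Db)^2},\qquad\gamma=\frac{\eta+2Ds}{\eta+DB}.$$
Then
$$\int_b^Bg=\frac{B-b}{\eta+Db},\qquad\int_b^{2s}g=\frac{2s-b}{\gamma(\eta+Db)},\tag{3}$$
and in particular $\int_0^Bg=1/2$. Let $\mu$ equal $2$ on $(0,a]$, $1+1/\gamma$ on $(a,2s]$, and $1$ on $(2s,B]$. Let $E$ be the set of pairs $(x,y)$ with $\min\{x,y\}\le a$ or $\max\{x,y\}\le2s$.

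On $(0,B]^2$, take the measure with density $g(x)g(y)(1+\mathbf 1_E(x,y))$. Its marginal densities are at most $g\le\mu g$. Add mass on the pairs $(x,0)$ and $(0,x)$ so that both marginals have density exactly $\mu g$ on $(0,B]$. Scheme I draws the two bids from this measure, divided by its total mass $Z$.

**Scheme II** involves strong agents as *leaders* and medium agents as *followers*. There are two leader roles $X\in\{1,\tau\}$ and two follower roles $\sigma\in\{s,s'\}$, where $s'=c^{-1/2}$. With $P=(1-\eta)z$, define
$$R_X(b)=\frac{(X-b)^+}{1+D'b},\qquad R(b)=\frac{(P-b)^+}{z+Db}.$$
Given the roles, bids are independent. A leader in role $X$ bids in $(s,X]$ and exceeds $b$ with probability $R_X(b)/R_X(s)$. A follower in role $\sigma$ bids in $(0,\sigma]$ and exceeds $b$ with probability
$$\frac{R(b)-R(\sigma)}{R(0)-R(\sigma)}=\frac{1-b/\sigma}{1+Db/z}.\tag{4}$$

Set $A_1=1+\eta$ and $A_\tau=(1+\eta)(\kappa-1)$, and further
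$$M_X=A_XR_X(s),\qquad\chi_X=X-R_X(s),\qquad Q=\sum_XM_X\chi_X,$$
$$\theta_s=\frac{1+Ds'/z}{1+D's'},\qquad\theta_{s'}=1-\theta_s,\qquad M_\sigma=\frac{\theta_\sigma Q}{R(\sigma)}.$$
As $D/z\le D'$, we have $\theta_s\in(0,1]$. Scheme II consists of the following disjoint events.

| event | unconditional probability |
|---|---|
| two leaders in role $X$ | $M_XR_X(s)/2$ |
| a leader in role $X$ and a follower in role $\sigma$ | $\theta_\sigma M_X\chi_X$ |
| only a leader in role $X$ | $M_X(1-X)$ |
| two followers in role $\sigma$ | $M_\sigma(R(0)-R(\sigma))/2$ |
| only a follower in role $\sigma$ | $M_\sigma\eta$ |

Since $R(0)=1-\eta$, the expected numbers of agents in roles $X$ and $\sigma$ are $M_X$ and $M_\sigma$. Let $p$ be the total probability of these events. Scheme I is run with probability $1-p$.

To compute $p$, note that
$$\sum_XA_XX=(1+\eta)\sqrt\kappa,\qquad\sum_XA_XX^2=2(1+\eta)\sqrt\kappa\,\tau.\tag{5}$$
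As $c\to\infty$, we have $M_X=O(1/c)$, $M_{s'}=O(c^{-1/2})$ and $\theta_s\to z$. Hence
$$M_s\to\frac{z\sum_XA_XX(X-s)}{\kappa(P-s)},\qquad p=\frac{1+\eta}2M_s+o(1).$$
Letting $c\to\infty$ and then $s\to0$, we obtain
$$p\to\frac{(1+\eta)^2}{1-\eta}\,\tau z<0.6.\tag{6}$$
So we may assume $p\le0.6$. The following claims are proved in Appendix A.

**Claim 5.** *Every positive recommendation in Scheme I is a best response.*

**Claim 6.** *Every positive recommendation in Scheme II is a best response.*

**Claim 7.** *An agent who is told to bid $0$ cannot gain by deviating.*

Thus we have a correlated equilibrium with $\mathrm{OPT}=1$. Some recommended bid is always positive, so the winner is one of the selected agents. Leaders appear with probability $o(1)$, and therefore $W\le\eta+pz+o(1)$. By (6), letting $c\to\infty$, $s\to0$ and $\eta\to0$ in this order makes the bound tend to $\tau z^2=1/(\kappa^{3/2}+\kappa)$. ∎

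## 5 Linear Price of Anarchy for Bayes-Nash Equilibria (Main Result 2)

### 5.1 Upper Bound

**Theorem 8.** *If types are independent and the spread is at most $\kappa$, every Bayes-Nash equilibrium satisfies $\mathrm{OPT}\le(6\kappa+2)\,W$.*

We look for one bid that wins often and is cheap for everybody. A natural candidate is the bid of an aggressive agent $j$ of low value. However, an imitator also has to compete with $j$ herself, and even a small additional risk of losing can be very costly. We therefore move to higher values of $j$ until her own competition is comparable to that of the others. The cost of this move is covered by the welfare.

Fix an equilibrium with $W<\infty$, and let
$$r_j(b)=\Pr[\max_{i\ne j}b_i>b],\qquad r(b)=\Pr[b_{(1)}>b].$$
For a type $(v,h)$ of agent $j$, the bid $b$ yields at most
$$(1-r_j(b))\,h(v-b)-r_j(b)L(b).\tag{7}$$
Bidding just above $b$ yields at least this amount. So every best response maximizes (7).

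Since $h$ is private, bids need not be monotone in values. We bound them by the bids of a quasilinear proxy. For $y\ge0$, define
$$f_j(y,b)=(1-r_j(b))\frac b\kappa+r_j(b)\big(y+L(b)\big)=\frac b\kappa+r_j(b)\Big(y+L(b)-\frac b\kappa\Big).$$
The last bracket is continuous and non-negative, and $r_j$ is non-increasing and right-continuous. Hence $f_j(y,\cdot)$ is lower semicontinuous and at least $b/\kappa$. It therefore has a minimum $S_j(y)$ and a largest minimizer $\beta_j(y)\le\kappa S_j(y)$.

Let $\rho_j(y)=r_j(\beta_j(y))$. As a minimum of affine functions with slopes in $[0,1]$, the function $S_j$ is concave and Lipschitz, with $S_j'=\rho_j$ almost everywhere. Also, $S_j(y)\le f_j(y,0)\le y$.

**Lemma 9.** *The function $\beta_j$ is non-decreasing. Every best response of a type of agent $j$ with value $v\le y$ is at most $\beta_j(y)$.*

*Proof.* Call $b$ *good for* $y$ if $f_j(y,b)\le f_j(y,b')$ for all $b'<b$. A bid that is good for $y$ is at most $\beta_j(y)$, since otherwise it would be a larger minimizer. It is also good for every larger $y$, because $r_j(b)\le r_j(b')$. As $\beta_j(y)$ is good for $y$, monotonicity follows.

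It remains to show that a best response $b\le v$ of type $(v,h)$ is good for $v$. Let $b'<b$, $q=1-r_j(b)$ and $q'=1-r_j(b')\le q$. Since $b$ maximizes (7),
$$\begin{aligned}r_j(b)L(b)-r_j(b')L(b')&\le(q-q')\,h(v-b)-q'\big(h(v-b')-h(v-b)\big)\\&\le(q-q')(v-b)-q'(b-b')/\kappa.\end{aligned}$$
Adding $(qb-q'b')/\kappa$ to both sides makes the right-hand side $(q-q')(v-b+b/\kappa)\le(q-q')v$. This is $f_j(v,b)\le f_j(v,b')$. ∎

**Lemma 10.** *For every $\xi>0$, there is a bid $b$ with $r(b)\le1/2$ and*
$$\pi(b):=(1-r(b))\,b/\kappa+r(b)L(b)\le3W+\xi.$$

*Proof.* Let $\omega(y)=\Pr[v_{\rm win}>y]$, and let $y_0$ be the smallest $y\ge0$ with $\omega(y)\le1/2$. Then
$$y_0+2\int_{y_0}^\infty\omega\le2W.\tag{8}$$
Choose $j$ maximizing $\beta_j(y_0)$. If some bid exceeds $\beta_j(y_0)$, then by Lemma 9 the winner's value exceeds $y_0$. So $r(\beta_j(y))\le1/2$ for all $y\ge y_0$. If only the bid of $j$ exceeds $\beta_j(y)$, then $j$ wins and her value exceeds $y$. So
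$$r(\beta_j(y))\le\rho_j(y)+\omega(y).\tag{9}$$

Let $Y=\{y\ge y_0:\rho_j(y)\ge2\omega(y)\}$, with $\inf\emptyset=\infty$. For all finite $y$ with $y_0\le y\le\inf Y$, inequality (8) gives
$$S_j(y)=S_j(y_0)+\int_{y_0}^y\rho_j\le y_0+2\int_{y_0}^y\omega\le2W.$$

If $Y\ne\emptyset$, by continuity there is $y\in Y$ with $S_j(y)\le2W+2\xi/3$. Take $b=\beta_j(y)$. By (9), $r_j(b)\le r(b)\le\frac32r_j(b)$, and so $\pi(b)\le\frac32S_j(y)\le3W+\xi$.

If $Y=\emptyset$, then $\beta_j(y)\le2\kappa W$ for all $y\ge y_0$. Moreover, $r(\beta_j(y))\le3\omega(y)\to0$ as $y\to\infty$. So $b=2\kappa W$ has $r(b)=0$ and $\pi(b)=2W$. ∎

*Proof of Theorem 8.* Let $b$ be the bid from Lemma 10. Consider a type $(v,h)$ with $v>0$ that wins with probability $x$ in equilibrium. Its utility is at most $x\,h(v)$. If $b\le v$, deviating to just above $b$ shows
$$x\,h(v)\ge(1-r(b))\,h(v-b)-r(b)L(b).$$
By concavity, $h(v-b)\ge(1-b/v)\,h(v)$. Furthermore, $v/h(v)\le\kappa$. Multiplying by $v/h(v)$, we get
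$$xv\ge(1-r(b))\,v-\kappa\pi(b).$$
This also holds if $v<b$ or $v=0$, because the right-hand side is then non-positive. Hence $xv\ge(v/2-\kappa\pi(b))^+$ for almost every type. Summing over the agents,
$$W\ge\mathbb E\Big[\sum_i\big(v_i/2-\kappa\pi(b)\big)^+\Big]\ge\mathrm{OPT}/2-\kappa(3W+\xi).$$
Letting $\xi\to0$ completes the proof. ∎

### 5.2 Lower Bound

**Theorem 11.** *For every $\kappa>1$, there are mixed Nash equilibria of agents with coefficients in $\{c,\kappa c\}$, for suitable $c$, whose ratio $\mathrm{OPT}/W$ is arbitrarily close to $\kappa$.*

*Proof.* Choose an integer $m\ge2$ with $\alpha=m/(m-1)<\kappa$, and choose $\varepsilon\in(\alpha/\kappa,1)$. There are two weak agents with value $\varepsilon$ and coefficient $c$, and $m$ strong agents with value $1$ and coefficient $\kappa c$. By (1), a bid $b$ up to the value gives utility $0$ if it wins with probability
$$q_w(b)=\frac{cb}{\varepsilon+(c-1)b}\qquad\text{or}\qquad q_s(b)=\frac{\kappa cb}{1+(\kappa c-1)b},$$
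respectively. The ratio $q_w/q_s$ is non-decreasing because $(\kappa c-1)\varepsilon\ge c-1$.

Fix $b^\circ>0$ with $\varepsilon-b^\circ>\alpha/\kappa$. As $c\to\infty$,
$$c\,(1-q_w(b^\circ))\to\frac{\varepsilon-b^\circ}{b^\circ},\qquad c\,(1-q_s(b^\circ)^\alpha)\to\frac{\alpha(1-b^\circ)}{\kappa b^\circ}.$$
So $q_w(b^\circ)<q_s(b^\circ)^\alpha$ for large $c$, whereas $q_w(\varepsilon)=1>q_s(\varepsilon)^\alpha$. Let $b^*\in(b^\circ,\varepsilon)$ be the last point of this interval at which $q_w=q_s^\alpha$.

Weak agents bid according to the distribution function $q_w(b)/q_w(b^*)$ on $[0,b^*]$. Strong agents bid according to $q_s(\max\{b,b^*\})^{1/(m-1)}$ on $[0,1]$.

A weak agent wins with probability $q_w(b)$ for $b\le b^*$, and with probability $q_s(b)^\alpha<q_w(b)$ for $b\in(b^*,\varepsilon]$. A strong agent wins with probability $q_s(b)$ for $b\in[b^*,1]$. For $b<b^*$, she wins with probability
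$$\Big(\frac{q_w(b)}{q_w(b^*)}\Big)^2q_s(b^*)\le\frac{q_w(b)}{q_w(b^*)}\,q_s(b^*)\le q_s(b).$$
So all bids in use give utility $0$ and no bid gives more.

A strong agent receives the item with probability $1-q_s(b^*)^\alpha\le1-q_s(b^\circ)^\alpha$, which tends to $0$. Hence $W\to\varepsilon$, and $\varepsilon$ can be chosen arbitrarily close to $1/\kappa$. ∎

## 6 Agents with Identical Utility Functions (Main Result 3)

We now let all agents have the same function $h$, so that only their values differ.

**Theorem 12.** *Let $H\colon[0,\infty)\to[0,\infty)$ be concave and strictly increasing with $H(0)=0$ and $H'(0^+)=1$. Let $\kappa_H=1/H'(\infty)\in[1,\infty]$. Consider Bayes-Nash equilibria with independent values.*

*(a) Over all instances in which the agents share one utility function that equals $H$ on gains, the price of anarchy is between $\sqrt{\kappa_H}/2$ and $6\kappa_H+2$. The lower bound needs only two agents.*

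*(b) For two agents with $h(x)=1-e^{-x}$, the price of anarchy is unbounded.*

Both lower bounds come from one construction. Agent 2 rarely has a very high value. In this case her marginal utility for money is small, so she is willing to bid high against very little competition. This in turn keeps agent 1 out most of the time.

**Lemma 13.** *Let both agents have utility function $h$, and write $L(x)=-h(-x)$. Let $0<s<\ell<V<w$ satisfy*
$$\delta:=\frac{h(\ell)-h(\ell-s)+h(w)-h(w-V)}{h(\ell)}\le1.$$
*Then there is a Bayes-Nash equilibrium with $\mathrm{OPT}\ge V$ and $W\le\delta V+\ell+w\,h(V)/L(s)$.*

*Proof.* Let $\Delta_v(b)=h(v-b)+L(b)$. An agent of value $v$ who bids $b$ has utility $u$ exactly if she loses with probability
$$R_{v,u}(b)=\frac{h(v-b)-u}{\Delta_v(b)}.$$
For $u\ge0$, this function is continuous, non-increasing and in $[0,1]$ as long as $h(v-b)\ge u$.

Agent 2 bids above $b\in[0,V]$ with probability $R_{V,0}(b)$. Her value is $w$ if her bid exceeds $s$, and $\ell$ otherwise. This defines her value distribution and her strategy. The value $w$ has probability $R_{V,0}(s)\le h(V)/L(s)$.

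Agent 1 has value $V$ and bids above $b$ with probability $T(b)$. Here, $T=R_{w,h(w-V)}$ on $[s,V]$ and $T=R_{\ell,u}$ on $[0,s]$, where $u=h(\ell-s)-T(s)\Delta_\ell(s)$ makes $T$ continuous. Since
$$T(s)\Delta_\ell(s)\le T(s)\Delta_w(s)\le h(w)-h(w-V),$$
we have $u\ge(1-\delta)h(\ell)\ge0$ and $T(0)\le\delta$. With the remaining probability $1-T(0)$, agent 1 bids $0$.

Agent 1 has utility $0$ on $[0,V]$ and negative utility beyond. Type $\ell$ of agent 2 is indifferent on $(0,s]$, and type $w$ is indifferent on $[s,V]$.

Consider bids $b'<b$ with winning probabilities $q'\le q$. The advantage of $b$ over $b'$ depends on the value $v$ only through
$$(q-q')\,h(v-b)+q'\big(h(v-b)-h(v-b')\big).$$
By concavity, this is non-decreasing in $v$. So type $\ell$ weakly prefers $s$ to all bids in $[s,V]$, and type $w$ weakly prefers $s$ to all bids in $(0,s]$. Bids above $V$ are worse than $V$, and bidding $0$ is no better than bidding just above $0$. Thus we have an equilibrium.

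Agent 1 wins with probability at most $\delta$, so $W\le\delta V+\mathbb E[v_2]$. ∎

*Proof of Theorem 12.* (a) The upper bound is Theorem 8. The lower bound is trivial for $\kappa_H=1$, so let $\kappa_H>1$. Extend $H$ by $L(x)=Cx$ with $C\ge1$. Fix $K\in(1,\kappa_H)$ and set $V=K\ell$.

Choose $\ell$ small, and then $s$ small and $w$ large. This makes $\delta$ arbitrarily close to $K/\kappa_H<1$. Finally, let $C\to\infty$. The bound on $W/V$ from Lemma 13 then comes arbitrarily close to $K/\kappa_H+1/K$. Take $K=\sqrt{\kappa_H}$ if $\kappa_H$ is finite, and let $K\to\infty$ otherwise.

(b) For large $V$, take $s=\ln V$, $\ell=2\ln V$ and $w=2V$. Then $\delta\le(1/V+e^{-V})/(1-V^{-2})$ and $L(s)=V-1$. Lemma 13 gives $W\le2\ln V+O(1)$, while $\mathrm{OPT}\ge V$. ∎

## A Missing Details from Section 4

For positive recommendations, it suffices to check optimality when the agent also learns her role. There are no atoms at positive bids. Bids above the value are never profitable, and bidding $0$ is no better than bidding just above $0$. So we only have to compare the costs (1) of positive bids up to the value.

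### A.1 Proof of Claim 5

An agent who is told $x$ and bids $b\in(0,B]$ loses with probability
$$\frac1{\mu(x)}\int_b^Bg(y)\big(1+\mathbf 1_E(x,y)\big)\,dy.$$
By (3), her cost multiplied by $\mu(x)$ is
$$\begin{cases}2B&\text{if }x\le a,\\B+\max\{b,2s\}/\gamma&\text{if }a<x\le2s,\\B+(\eta+Db)\int_b^{\max\{a,b\}}g&\text{if }x>2s.\end{cases}$$
In each case, $b=x$ is a minimizer. Bids above $B$ are worse than $B$. ∎

### A.2 Proof of Claim 6

*Leaders.* It suffices to show that a leader in role $X$ loses with probability at least $R_X(b)$, with equality on $(s,X]$. Her cost is then $X$ on her support and at least $X$ elsewhere.

For $b\ge s$, only another leader can beat her, and this happens with probability exactly $R_X(b)$. For $b<s$, she loses with probability
$$R_X(s)+\chi_X\,\frac{\theta_s(1-b/s)+\theta_{s'}(1-b/s')^+}{1+Db/z},$$
whereas
$$R_X(b)=R_X(s)+\chi_X\,\frac{1-b/s}{1+D'b}.$$
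As $0\le1-b/s\le1$, it is enough that
$$\theta_s+(1-\theta_s)(1-b/s')^+\ge\psi(b):=\frac{1+Db/z}{1+D'b}.$$
This holds because $\psi$ is convex and non-increasing, with $\psi(0)=1$ and $\psi(s')=\theta_s$.

*Followers.* Similarly, it suffices to show that a follower in role $\sigma$ loses with probability at least $R(b)$, with equality on $(0,\sigma]$. She faces a leader with probability $R(\sigma)$ and another follower with probability $R(0)-R(\sigma)$. By (4), she loses with probability $R(b)$ for $b\le\sigma$. For $\sigma\le b\le s$, she loses with probability $R(\sigma)\ge R(b)$. For $b>P$, there is nothing to show.

Now let $b=s+d\in(s,P]$. She loses with probability $R(\sigma)\Psi(b)\ge R(s)\Psi(b)$, where
$$\Psi(b)=\sum_X\frac{M_X\chi_X}Q\cdot\frac{R_X(b)}{R_X(s)}.$$
So we need $\Psi(b)\ge R(b)/R(s)$. Define
$$\lambda=\sum_X\frac{M_X\chi_X}{Q\,(X-s)}.$$
As $c\to\infty$, $\lambda$ tends to $\sum_XA_XX\big/\sum_XA_XX(X-s)$. By (5), as $s\to0$ this tends to $(\sqrt\kappa+1)/2\le\sqrt\kappa<1/P$. For small $s$ and large $c$, we therefore have
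$$\lambda+\frac z{Ds^2}\le\frac1{P-s}.\tag{10}$$
In particular, both $1-\lambda d$ and $1-zd/(Ds^2)$ are non-negative. Furthermore,
$$\frac{1+D's}{1+D'b}\ge\frac sb=\frac{z+Ds}{z+Db}\Big(1-\frac{zd}{b(z+Ds)}\Big)\ge\frac{z+Ds}{z+Db}\Big(1-\frac{zd}{Ds^2}\Big).$$
Using $(X-b)^+/(X-s)\ge1-d/(X-s)$ and then (10), we conclude
$$\Psi(b)\ge\frac{1+D's}{1+D'b}\,(1-\lambda d)\ge\frac{z+Ds}{z+Db}\Big(1-\frac d{P-s}\Big)=\frac{R(b)}{R(s)}.\qquad∎$$

### A.3 Proof of Claim 7

Let $G$ be the distribution function of the highest recommended bid. Consider an agent with value $v$ and coefficient $\Lambda$ who bids $b\in(0,v]$ whenever she is told $0$. She can win only if no recommendation exceeds $b$. She loses whenever she is not selected and some recommendation exceeds $b$. Whatever the recommended bids are, she is selected with probability at most $2/N$. So her expected gain is at most
$$G(b)(v-b)-(1-2/N)(1-G(b))\,\Lambda b.$$
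To cover all three classes, it suffices to show for $b\in(0,1]$ that
$$G(b)\,e(b)\le(1-2/N)(1-G(b))\,cb,\tag{11}$$
where $e(b)=\max\{z-b,(1-b)/\kappa\}\le z\le1$.

We first estimate the total mass $Z$ in Scheme I. Let
$$J=\frac1\gamma\int_a^{2s}g=\frac{2s-a}{\gamma^2(\eta+Da)}.$$
As $c\to\infty$, $J$ tends to $\eta^2/(8s(\eta+32))$. For small $s$ and large $c$, we thus have $J\ge2000/\eta$. Since $J\le\int_0^B\mu g\le1+J$, it follows that $J\le Z\le4J$.

*Case $b\le a$.* Let $F=cb/(z+cb)\ge cb/33$. We have $g\le c/\eta$. So, conditional on Scheme I, the highest bid is at most $b$ with probability at most
$$\frac2Z\int_0^b\mu g\le\frac{4cb}{\eta J}\le\frac F{12}.$$
In Scheme II, leaders always bid above $b$. By (4), a follower bids at most $b$ with probability at most
$$\frac{(z/s'+D)\,b}{z+Db}\le(1+o(1))F,$$
uniformly in $b$. As $p\le0.6$, we get $G(b)\le\frac34F$ for large $c$. Hence
$$G(b)e(b)\le\tfrac34Fz=\tfrac34(1-F)\,cb\le\tfrac34(1-G(b))\,cb.$$
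This gives (11) because $N\ge8$.

*Case $a\le b\le s$.* Conditional on Scheme I, the highest bid exceeds $b$ with probability at least
$$\frac1{\gamma Z}\int_b^{2s}g\ge\frac14\cdot\frac{2s-b}{2s-a}\cdot\frac{\eta+Da}{\eta+Db}\ge\frac a{8b}=\frac4{cb}.$$
So $(1-G(b))\,cb\ge4(1-p)\ge4/3$, and (11) follows again from $N\ge8$.

*Case $s\le b\le1$.* Some leader in role $X$ bids above $b$ with probability $A_XR_X(b)(1-R_X(b)/2)$. These events are disjoint for the two roles. Uniformly in $b\ge s$, we have $R_X(b)=o(1)$ and $cb\,R_X(b)\ge(1-o(1))(X-b)^+/\kappa$. Therefore,
$$(1-G(b))\,cb\ge(1-o(1))(1+\eta)\,\frac{(1-b)+(\kappa-1)(\tau-b)^+}\kappa.$$
The fraction equals $e(b)$, because $(1-b)+(\kappa-1)(\tau-b)=\kappa(z-b)$. For large $c$, the right-hand side is at least $(1+\eta/2)\,e(b)$. Now (11) follows from the choice of $N$. ∎
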